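# How Many Projections Does It Take to Find a Non-Gaussian Component?

Claude

*Autonomous unpublished manuscript*

### Sharp exponents for a bounded symmetric signal with non-zero kurtosis

**Abstract**

Non-Gaussian Component Analysis (NGCA) and FastICA build their candidate directions from products of the $n\times d$ data matrix, or of its transpose, with vectors. We determine how far a better choice of these products can reduce the sample size. We consider exactly whitened data with one non-Gaussian coordinate, equal to Gaussian noise plus a fixed bounded symmetric signal with non-zero fourth cumulant. With $L=d^\ell$ products, for any fixed $0<\ell<1$, the sample size needed to find the direction is $\min(d^3/L,\ d^4/L^3)$ up to factors $d^{o(1)}$. The lower bound is unconditional. It allows exact answers, full adaptivity, reuse of the sample and unlimited computation. It also covers the range $L>\sqrt d$, which contains the whole conjectured hard phase $d\ll n\ll d^2$. For example, $d^2$ observations require $d^{2/3+o(1)}$ products.

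## 1 Introduction

### 1.1 Setting and general principle

Blanchard et al. [2006] estimate the non-Gaussian subspace of whitened data $X_1,\dots,X_n\in\mathbb R^d$ by applying PCA to a family of vectors

$$\widehat\beta(h)=\frac1n\sum_{i=1}^n\big(X_ih(X_i)-\nabla h(X_i)\big).$$

Their test functions have the form $h(x)=f(\langle\omega,x\rangle)$, with $\omega$ chosen by a few FastICA iterations [Hyvärinen, 1999]. If $\mathbf X$ is the matrix with rows $X_i$, then

$$\widehat\beta(h)=\frac1n\mathbf X^\top f(\mathbf X\omega)-\Big(\frac1n\sum_i f'(\langle\omega,X_i\rangle)\Big)\omega .\tag{1}$$

Each evaluation thus costs one product with $\mathbf X$ and one with $\mathbf X^\top$.

Their framework leaves the choice of $f$ and $\omega$ free. Their experiments show an abrupt failure as the dimension grows, which usually comes later when many test functions are combined. We ask how far this failure can be postponed by *any* choice of indices and directions, given the number of evaluations.

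### 1.2 Presentation of the results

For the model described in the abstract and $n=d^\alpha$, $1<\alpha<3$, the number of products needed is, up to factors $d^{o(1)}$,

$$d^3/n\quad\text{if } n\ge d^{5/2},\qquad\qquad (d^4/n)^{1/3}\quad\text{if } n\le d^{5/2}.\tag{2}$$

A polynomial-time procedure attains the first value. Our procedure for the second takes time exponential in the number of products. The main contribution is the lower bound, especially on the second branch.

For such fourth-order problems, about $d$ observations suffice with unrestricted access and computation. Statistical query and low-degree bounds indicate that efficient methods need about $d^2$ [Diakonikolas et al., 2017, Auddy and Yuan, 2023, Dudeja and Hsu, 2024]. Larger lower bounds are known for particular algorithms: about $d^3$ for online gradient descent [Ben Arous et al., 2021], and $d^4$ for recovery in one FastICA step [Ricci et al., 2025].

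The closest published unconditional trade-off that we know is due to Dudeja and Hsu [2024]. They bound the product of effective sample size, number of passes and memory from below by about $d^3$, for a signal that vanishes as $d$ grows. Their access model differs from ours, and their bound is void once the effective sample size is $d^2$ and one vector fits in memory.

Matrix–vector lower bounds are known for PCA and linear regression [Simchowitz et al., 2018, Braverman et al., 2020]. We borrow Gaussian conditioning and stopped likelihood ratios from these works. Celentano et al. [2020] treat first-order methods with boundedly many iterations and $n$ proportional to $d$. Adaptive queries to a spiked Gaussian tensor are studied in [arXiv:2612.43030].

Section 2 states the results. Section 3 gives the procedures, Section 4 explains the lower bound, and Section 5 concludes. The proofs are in the Appendix.

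## 2 Theoretical framework

### 2.1 Main model

The observations are independent copies of

$$X=su+(I_d-uu^\top)G,\qquad s=S+\sigma N.\tag{3}$$

Here $u$ is an unknown unit vector, and $G\sim\mathcal N(0,I_d)$, $N\sim\mathcal N(0,1)$ and $S$ are independent. The signal $S$ is bounded and symmetric, with variance $\lambda=1-\sigma^2\in(0,1)$. Its law does not depend on $d$ and may be known. This is the signal-plus-noise model of Blanchard et al. with a one-dimensional signal, after exact whitening. We put $\kappa=\mathbb Es^4-3$.

A *procedure* accesses the data by requesting products $\mathbf Xv$ or $\mathbf X^\top a$. Each request may depend measurably on all earlier answers and on independent randomness. The output is a unit vector $\widehat u$. We write $\mathcal V$ for the span of all requested vectors $v$ and all answers $\mathbf X^\top a$.

### 2.2 Key result

Let $\alpha(\ell)=\min(3-\ell,\ 4-3\ell)$.

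**Theorem 2.1** *Fix $0<\ell<1$, $\alpha<\alpha(\ell)$ and $\delta>0$. In model (3), let $n\le d^\alpha$ and let $u$ be uniform on the sphere. With probability tending to one, uniformly over procedures using at most $d^\ell$ products,*

$$|\langle\widehat u,u\rangle|\le d^\delta\big(d^{-1/2}+d^{\ell-1}\big)\qquad\text{and}\qquad\|\Pi_{\mathcal V}u\|^2\le Cd^{\ell-1},$$

*where $C$ depends only on the law of $S$.*

**Theorem 2.2** *Fix $0<\ell<1$ and $\alpha>\alpha(\ell)$. In model (3), assume $\kappa\ne0$ and $n\ge d^\alpha$. Then a procedure using at most $d^\ell$ products satisfies $|\langle\widehat u,u\rangle|\to1$ in probability, uniformly in $u$.*

**Comments.**

1. Solving $\alpha=\alpha(\ell)$ for $\ell$ gives (2). In particular, $d^{o(1)}$ products cannot lower the sample exponent below $3$.
2. By (1), NGCA with $M$ indices and $T$ iterations obtains its vectors from $2MT$ products, and these vectors lie in $\mathcal V$. Normalization, thresholding and PCA do not leave $\mathcal V$. The second inequality therefore applies even if these last steps inspect the whole sample.
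3. Exact whitening is the setting of Theorem 3.1 of Blanchard et al. We do not give the empirical covariance matrix to the procedure. Whitening by an iterative method is covered, provided its products are counted.
4. The results are asymptotic and concern fewer than $d$ products. They make no prediction for the low-dimensional experiments of that paper.

## 3 Procedure

Let $L=d^\ell$ and $k=\lfloor L/2\rfloor$.

1. Draw a uniform $d\times k$ matrix $V$ with orthonormal columns and request $\mathbf XV$. Put $\Pi=I_d-VV^\top$.
2. If $\ell\le1/2$, put $\Theta=I_k/\sqrt k$. Otherwise, for each $e$ in a $1/4$-net of the unit sphere of $\mathbb R^k$, estimate the fourth cumulant of $\langle Ve,X\rangle$ by a median of means on the first half of the sample. Put $\Theta=ee^\top$ for the estimate of largest absolute value.
3. Let $g(x)=x^\top V\Theta V^\top x-\operatorname{tr}\Theta$. Let $\widehat M$ be the average of $g(X_i)\,\Pi(X_iX_i^\top-I_d)\Pi$ over the second half of the sample.
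4. Apply a bounded number of power iterations to $\widehat M$, from a random start.

For $\omega$ in the range of $\Pi$, we have $\widehat M\omega=\Pi\widehat\beta(h)$ with $h(x)=g(x)\langle\omega,x\rangle$. Each iteration costs two products.

Reweighted covariance matrices are classical [Cardoso, 1989, Hopkins et al., 2016, Tan and Vershynin, 2018]. The only change here is that the weight is computed from few projections.

## 4 Principle of the lower bound

We represent an arbitrary procedure as the observation of a Brownian bridge ending at $\mathbf Xu$. The time elapsed on the bridge is the squared projection of $u$ on the directions explored so far. A product $\mathbf X^\top a$ advances this clock by an amount that depends on the endpoint of the bridge. We must show that the clock stays below $CL/d$.

We compare this with a reference experiment in which the clock is driven by an independent vector and a linear feedback. In that experiment the posterior law of the explored coordinates of $u$ has Gaussian concentration.

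Our bound on the divergence between the two experiments is about $1+L^2/d$. For $L>\sqrt d$ it gives no control in total variation. We therefore show that the reference experiment fails with a probability that is exponentially small on this same scale. The condition needed for this is $(nL/d^3)(1+L^2/d)\ll1$, which produces both branches of (2).

## 5 Conclusion

For bounded symmetric signals with $\kappa\neq0$, we have found the exponent of the trade-off between observations and products for every $0<\ell<1$. No choice of indices or search heuristic within this access model improves it. We have not determined the subpolynomial factors, the exponents for skewed signals or for $\kappa=0$, or the best polynomial-time trade-off for $L>\sqrt d$.

## A Proofs of the theorems

The symbol $\lesssim$ hides constants and powers of $\log d$, whereas $C$ denotes a constant. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The dimension $d$ is large.

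In A.1–A.5, $L=\lceil d^\ell\rceil+1$. Choose $c>0$ such that $nL/d^3$, $nL^3/d^4$, $L/d$ and $1/L$ are at most $d^{-c}$. If $\ell<2/3$, require the same of $L^3/d^2$. We may assume $\delta<c/4$. For a large constant $K$ fixed in A.5, put

$$\Lambda=1+\frac{L^2}d,\qquad p=d^\delta\Lambda,\qquad\bar p=p\log d,\qquad R^2=KL,\qquad\rho^2=\frac{4R^2}d.$$

Then

$$\bar p\le L,\qquad \bar p\,nL/d^3\lesssim d^{\delta-c},\qquad d^{\delta-c}\,\bar p\lesssim\Lambda.\tag{4}$$

### A.1 Reduction to a Brownian bridge

We may reveal more than is requested. After $t$ steps the procedure holds orthonormal vectors $V_t=(v_1,\dots,v_t)$ and knows $\mathbf XV_t$. It also holds mutually orthogonal vectors $A_t=(a_1,\dots,a_t)$, each unit or zero, with $\mathbf X^\top a_j\in\operatorname{span}V_t$. These products are then known too. By linearity, each request reduces to one of two steps.

- *Left step.* A unit $a_t\perp A_{t-1}$ is chosen. The component $b_tv_t$ of $\mathbf X^\top a_t$ orthogonal to $V_{t-1}$ is revealed, with $b_t>0$, and so is $\mathbf Xv_t$.
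- *Right step.* A unit $v_t\perp V_{t-1}$ is chosen, $a_t=0$, and $\mathbf Xv_t$ is revealed.

Add the request $\mathbf X\widehat u$ and pad to $L$ steps. Then $\widehat u$ and $\mathcal V$ lie in $\operatorname{span}V_L$.

The *bridge experiment* is defined as follows. Let $\mathbf s\in\mathbb R^{n+L}$ have independent coordinates, the first $n$ distributed as $s$ and the others standard normal. Let $Y(r)$, $0\le r\le1$, be $r\mathbf s$ plus an independent standard Brownian bridge. Put $r_0=0$. At step $t$, a strategy selects a unit $a_t\in\mathbb R^{n+L}$, orthogonal to its earlier choices and measurable with respect to $\mathcal F_{t-1}=\sigma(b_j,y_j:j<t)$. Then, with an independent chi-squared variable,

$$\begin{gathered}x_t=\langle a_t,\mathbf s-Y(r_{t-1})\rangle,\qquad b_t^2=\frac{x_t^2}{1-r_{t-1}}+\chi^2_{d-t},\\ u_t=\frac{x_t}{b_t},\qquad r_t=r_{t-1}+u_t^2,\qquad y_t=\frac{Y(r_t)-Y(r_{t-1})}{u_t}.\end{gathered}\tag{5}$$

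**Lemma A.1** *For every procedure there is a randomized strategy, ending with a unit vector $\theta\in\mathbb R^L$ computed from its observations, such that $((u_t)_{t\le L},\theta)$ has the law of $(V_L^\top u,V_L^\top\widehat u)$.*

**Proof.** In the original problem, write $u=\sum_{j\le t}u_jv_j+\sqrt{1-r_t}\,\bar u_t$, with $\bar u_t$ a unit vector orthogonal to $V_t$. We maintain the representation

$$\mathbf X=\mathbf XV_tV_t^\top+(I-A_tA_t^\top)(W_t\bar u_t^\top+G_t).$$

Given the history, the $u_j$ and $W_t$, the vector $\bar u_t$ is uniform on the sphere of $V_t^\perp$. Given also $\bar u_t$, the rows of $G_t$ are independent standard Gaussians on $(V_t,\bar u_t)^\perp$. This holds initially with $W_0=\mathbf Xu$.

In a left step, $b_tv_t=w\bar u_{t-1}+g$, where $w=\langle a_t,W_{t-1}\rangle$ and $g=G_{t-1}^\top a_t$. Hence $b_t^2=w^2+\chi^2_{d-t}$, and $\vartheta:=\langle v_t,\bar u_{t-1}\rangle=w/b_t$. The pair $(v_t,\bar u_t)$ is a rotation of the uniform frame $(\bar u_{t-1},g/|g|)$, so it is uniform and independent of $(w,b_t)$. Moreover $(I-a_ta_t^\top)G_{t-1}$ is independent of $g$. With a fresh standard Gaussian vector $N_t$, the representation therefore persists, and

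$$\begin{gathered}\mathbf Xv_t=b_ta_t+(I-A_tA_t^\top)y_t,\qquad u_t=\sqrt{1-r_{t-1}}\,\vartheta,\\ y_t=\vartheta W_{t-1}+\sqrt{1-\vartheta^2}\,N_t,\qquad W_t=\sqrt{1-\vartheta^2}\,W_{t-1}-\vartheta N_t.\end{gathered}$$

In a right step the same formulas hold with $a_t=0$ and an independent $w\sim\mathcal N(0,1)$, because $w/b_t$ then has the law of a coordinate of a uniform unit vector.

Now take $W_t=(\mathbf s-Y(r_t))/\sqrt{1-r_t}$ in the bridge experiment. The transition law of the bridge gives exactly this recursion. A right step is simulated by choosing the $(n+t)$-th basis vector: that coordinate of $Y$ is a Brownian motion whose future has not been used, so it supplies an independent standard normal $w$. The strategy can generate the uniform vectors $v_t$ itself. ∎

We fix the randomness of the strategy. At time $t$ we write $z=\sqrt d\,(u_1,\dots,u_t)$. It suffices to show that, with probability tending to one, $r_L\le\rho^2$ and $|\langle\theta,z\rangle|\le C\sqrt{\bar p}$ at time $L$.

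### A.2 Decomposition of the endpoint

The coordinates of $Y$ are independent Föllmer processes [Föllmer, 1985]. For $i\le n$, the law of $Y_i$ on $[0,r]$ has density $Z(Y_i(r),r)$ with respect to Wiener measure, where

$$Z(\xi,r)=D^{-1/2}\,\mathbb E\exp\frac{2\xi S-rS^2-\lambda\xi^2}{2D},\qquad D=1-\lambda r.\tag{6}$$

Its drift $\mu=\partial_\xi\log Z$ is odd and uniformly Lipschitz in $\xi$. The Hermite expansion of $Z$ is $\sum_j\mathbb E[\mathrm{He}_j(s)]\,r^{j/2}\mathrm{He}_j(\xi/\sqrt r)/j!$. The terms with $j=2$ or $j$ odd vanish. Hence, near the origin,

$$\mu(\xi,r)=\tfrac\kappa6(\xi^3-3r\xi)+O\big((|\xi|+\sqrt r)^5\big).\tag{7}$$

For $i>n$ the same statements hold with $S=0$, $\sigma=1$, $Z=1$ and $\mu=0$. Let $\mu_r$ be the vector of drifts. Both $\mu_r$ and $\mathbb E[\mathbf s\mid Y(r)]=Y(r)+(1-r)\mu_r$ are martingales.

Given $Y_i(r)=\xi$, the difference $s_i-\xi$ has the law of

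$$\frac{1-r}D(\widetilde S-\lambda\xi)+\sqrt{\frac{(1-r)\sigma^2}D}\,N,$$

where $\widetilde S$ is $S$ tilted by the exponential in (6). Take $r=\rho^2$. In every coordinate, split off a Gaussian summand of standard deviation $\tau=\sigma/2$, with $\sigma$ as in (3). Let $Q(\cdot\,;\xi)$ be the quantile function of what remains.

This function is uniformly Lipschitz in $\xi$. Indeed, after removing the linear shift, it inverts the distribution function $\Phi_\xi$ of a Gaussian mixture with bounded means. Boundedness of $S$ gives $|\partial_\xi\Phi_\xi|\le C\min(\Phi_\xi,1-\Phi_\xi)$. By the Mills ratio bound, this is at most a constant times the density.

We can therefore realize the bridge experiment with

$$\mathbf s=F_*+\tau\mathbf N,\qquad F_*=Y(\rho^2)+Q(\zeta;Y(\rho^2)).$$

Here $Q$ acts coordinatewise, $\zeta$ is uniform on the unit cube, and $\mathbf N$ is standard Gaussian. These two vectors and the path on $[0,\rho^2]$ are independent. Put

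$$U=Q(\zeta;0),\qquad f_*=Q(\zeta;Y(\rho^2))-U-(1-\rho^2)\mu_{\rho^2}.$$

Each $U_i$ is a bounded symmetric variable plus an independent Gaussian of variance in $[\sigma^2/4,1]$. Given the path, the coordinates of $f_*$ are independent and centered, with $|f_{*,i}|\le C|Y_i(\rho^2)|$.

Let $F_r$ and $f_r$ be the conditional expectations of $F_*$ and $f_*$ given $\zeta$ and the path up to time $r$. Then

$$F_r-Y(r)=U+f_r+(1-r)\mu_r.\tag{8}$$

Since the drift is Lipschitz, the $i$-th coordinates of $F_r$, $f_r$ and $\mu_r$ are uniformly Lipschitz in $Y_i(r)$. Thus **these three martingales have bounded diagonal diffusion matrices**.

### A.3 The reference experiment and proof of Theorem 2.1

At time $t$, let $y^i=(y_{1,i},\dots,y_{t,i})$ for $i\le n$. Then $Y_i(r_t)=\langle y^i,z\rangle/\sqrt d$ and $r_t=|z|^2/d$. Define

$$H_t(z)=\sum_{i\le n}\log Z\big(\langle y^i,z\rangle/\sqrt d,\ |z|^2/d\big).$$

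We use the Hermite tensors $\mathrm{He}_1(y)=y$, $\mathrm{He}_2(y)=yy^\top-I$ and

$$\mathrm{He}_3(y)_{abc}=y_a\mathrm{He}_2(y)_{bc}-\delta_{ab}y_c-\delta_{ac}y_b.\tag{9}$$

Let $\Psi_k$ have rows $\mathrm{He}_k(y^i)$ for $i\le n$, and zero rows for $i>n$. Let $T_j^t$ be the tensor $\Psi_3^\top a_j$ at time $t$. Square brackets denote contraction, and objects from earlier times are padded with zeros.

Call time $t$ *regular* if the following hold, with the constants and logarithmic factors supplied by Lemma B.1.

- **(G1)** For every unit $e$, the $L$ largest values of $\langle y^i,e\rangle^2$ sum to at most $CL\log d$.
- **(G2)** $\|\Psi_k\|^2\lesssim n+L^k$ for $k=1,2,3$.
- **(G3)** $\|T_j^t-T_j^{j-1}\|_F^2\lesssim L^3$ for $j\le t$.
- **(G4)** $\|\nabla^2H_t(z)\|\lesssim d^{-c/2}$ for $|z|\le4R$.

Under (G1), $|y^i|^2\le CL\log d$, and all the remaining values of $\langle y^i,e\rangle^2$ are at most $C\log d$.

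Let $\mathbb P$ be the law of the bridge experiment. Under the reference law $\mathbb P'$, the vector $\zeta$ and the path keep their joint law, and the first line of (5) is replaced by

$$x_t=\langle a_t,U\rangle+\langle B_t,z\rangle+\tau\eta_t,\qquad b_t^2\sim\chi^2_{d-t}.\tag{10}$$

The $\eta_t$ are standard normal. The $\eta_t$, the $b_t$, $\zeta$ and the path are all independent.

The vectors $B_t\in\mathbb R^{t-1}$ are defined recursively. Given $\mathcal F_t$, equation (10) makes $z$ a linear function of $(U,\tau\eta_1,\dots,\tau\eta_t)$. Tilt the product law of these variables by $\exp\{\varphi(|z|/R)H_t(z)\}$, where $\varphi$ is a fixed smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Let $\nu_t$ be the resulting law of $z$, and let $\Sigma_t$ be its covariance. With $\kappa_d=\kappa/(6d^{3/2})$, set

$$B_{t+1}=3\kappa_d\,T_{t+1}^t[\Sigma_t]\quad\text{if }\ell<2/3,\qquad B_{t+1}=0\quad\text{if }\ell\ge2/3.$$

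This is a function of $\mathcal F_t$, so it is defined in both experiments. Finally, put

$$e_t=\big\langle a_t,\ f_{r_{t-1}}+(1-r_{t-1})\mu_{r_{t-1}}\big\rangle-\langle B_t,z\rangle.$$

Both experiments are stopped at step $t$ as soon as one of the following occurs.

- **(S1)** Before $x_t$ is drawn, the matrix with rows $B_1,\dots,B_t$ has norm above $1/4$.
- **(S2)** Before $x_t$ is drawn, $\sum_{j\le t}e_j^2>p$.
- **(S3)** Before $b_t$ is drawn, $\sum_{j\le t}x_j^2>R^2$.
- **(S4)** Before $y_t$ is formed, $b_t\notin[\sqrt d/2,2\sqrt d]$.
- **(S5)** Time $t$ is not regular.

Whenever $y_t$ is formed, $|z|\le2R$ and $r_t\le\rho^2$.

**Proposition A.2** *Every event $E$ of the stopped experiment satisfies $\mathbb P(E)\le e^{Cp}\,\mathbb P'(E)^{1/2}$.*

**Proposition A.3** *Outside an event of $\mathbb P'$-probability at most $d^Ce^{-\bar p}$, no stop occurs and $|\langle\theta,z\rangle|\le C\sqrt{\bar p}$ at time $L$.*

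Since $\bar p=p\log d$ and $p\ge d^\delta$, the exceptional event has $\mathbb P$-probability tending to zero. With Lemma A.1, this proves Theorem 2.1.

### A.4 Proof of Proposition A.2

Condition on $\zeta$, the path on $[0,\rho^2]$ and the earlier steps. Under $\mathbb P$, the variable $\langle a_t,\mathbf N\rangle$ is still standard normal, because $a_t$ is orthogonal to its predecessors. So $x_t$ is Gaussian with variance $\tau^2$ under both laws. By (8), the means differ by

$$\gamma_t+e_t,\qquad\text{where }\gamma_t=\langle a_t,F_*-F_{r_{t-1}}\rangle.$$

With $w_t^2=x_t^2/(1-r_{t-1})$ and $k=d-t$, the likelihood ratio for $b_t$ is

$$\psi_t=\Big(1-\frac{w_t^2}{b_t^2}\Big)_+^{k/2-1}e^{w_t^2/2}\le\exp\Big\{\frac{w_t^2}2\Big(\frac{b_t^2}{k-2}-1\Big)\Big\}.$$

Dropping a negative quadratic term, we get

$$\frac{d\mathbb P}{d\mathbb P'}\le\Big(\prod_t\psi_t\Big)\exp\Big(\frac1\tau\sum_t\eta_te_t\Big)\exp\Big(\frac1\tau\sum_t\eta_t\gamma_t\Big),$$

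where only variables drawn before the stop are included. We bound the sixth moment of each factor under $\mathbb P'$.

*First factor.* The chi-squared moment generating function bounds the conditional expectation of $\psi_t^6$ by $\exp\{C(w_t^2+w_t^4)/d\}$. By (S3), these exponents sum to at most $CL^2/d$. The sixth moment is therefore at most $e^{CL^2/d}$.

*Second factor.* The variable $e_t$ is determined before $\eta_t$. By (S2), the sixth moment is at most $e^{Cp}$.

*Third factor.* Reveal $\zeta$ and all the $\eta_t$ and $b_t$ at the outset, and then reveal the path progressively. The $r_t$ are stopping times. Both $a_t$ and the decision to draw $x_t$ are known at time $r_{t-1}$. Hence

$$M:=\sum_t\eta_t\gamma_t=\int_0^{\rho^2}\Big\langle\sum_{t:\,r_{t-1}<r}\eta_ta_t,\ dF_r\Big\rangle$$

is a stochastic integral, with quadratic variation $[M]\le C\rho^2\sum_{t\le L}\eta_t^2$. For fixed $q$,

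$$\mathbb E'e^{qM}\le\big(\mathbb E'e^{2q^2[M]}\big)^{1/2}\le e^{C\rho^2L}.$$

Hölder's inequality gives $\mathbb E'(d\mathbb P/d\mathbb P')^2\le e^{Cp}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.5 Proof of Proposition A.3

Let the reference process continue past (S2). Let $\mathcal A_t$ be the event that none of the other rules applies in the first $t$ steps. It suffices to bound each kind of failure at a fixed step. Rule (S4) has probability at most $e^{-d/C}$.

**Step 1: the posterior and rule (S3).** On $\mathcal A_t$, rules (S1) and (S4) bound the norm of the map $(U,\tau\eta)\mapsto z$ by an absolute constant. Since $H_t(0)=0$ and $\nabla H_t(0)=0$, (G4) shows that the exponent of the tilt has Hessian $o(1)$. By Lemma B.2, the tilted law and its image $\nu_t$ satisfy a Poincaré inequality and Gaussian concentration, with constants independent of $K$. They are symmetric, so $\|\Sigma_t\|\le C$.

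By (6) and the strong Markov property, the likelihood of $y_1,\dots,y_t$ given $(U,\eta,b)$ is $e^{H_t(z)}$ times a standard Gaussian density. Thus the law of $z$ given $\mathcal F_t$ and $\mathcal A_t$ is $\nu_t$ conditioned on $\sum_{j\le t}x_j^2\le R^2$. For large $K$, this set has $\nu_t$-measure at least $1/2$. For an $\mathcal F_t$-measurable set $E$, we conclude that

$$\nu_t(E)\le\epsilon\ \text{ on }\mathcal A_t\quad\Longrightarrow\quad\mathbb P'(\mathcal A_t,\ z\in E)\le2\epsilon.\tag{11}$$

The same holds for $(U,\tau\eta)$ with the independent coordinate $\tau\eta_{t+1}$ appended. If (S1) does not apply at step $t+1$, then $(x_1,\dots,x_{t+1})$ is a linear image of this vector under a map of bounded norm. By concentration, we can fix $K$ so that (S3) has probability at most $2e^{-L}$. At $t=L$, (11) also gives the bound on $\langle\theta,z\rangle$.

**Step 2: freezing the clock and rule (S5).** Given $\zeta$, $b$ and the path, the density of $(x_1,\dots,x_t)$ is at most $C^L$. The ball of radius $R$ has volume at most $e^{CL}$. So an event on which $y_t$ is formed has probability at most $e^{CL}$ times its largest probability when $x$ and $b$ are *frozen* at admissible deterministic values.

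In the frozen experiment, the rows $y^i$ are independent, with density $Z(\langle y,z\rangle/\sqrt d,|z|^2/d)$ relative to the Gaussian law. By the Hermite expansion, their joint density has second moment $(1+O(\rho^8))^n\le e^L$. Lemma B.1 and the Cauchy–Schwarz inequality now bound the probability of (S5) by $e^{CL-(L\log d)/2}\le e^{-L}$.

We next show that on $\mathcal A_t$, for $t<L$ and outside probability $e^{-L}$,

$$\sum_{j\le t+1}\langle a_j,f_{r_{j-1}}\rangle^2+\sum_{j\le t+1}\langle a_j,\mu_{r_t}-\mu_{r_{j-1}}\rangle^2\lesssim\rho^2L.\tag{12}$$

It suffices to prove this in the frozen experiment with failure probability $Ce^{-L\log d}$.

Consider the vectors with coordinates $\langle a_j,\mu_{r_t}-\mu_{r_{j-1}}\rangle$ and $\langle a_j,f_*-f_{r_{j-1}}\rangle$. Their inner products with a fixed unit vector are stochastic integrals with quadratic variation at most $C\rho^2$. A union bound over a $1/2$-net shows that both squared norms are $\lesssim\rho^2L$.

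It remains to bound $A^\top f_*$, where $A=(a_1,\dots,a_{t+1})$. The variables $Y_i(\rho^2)/\rho$ are independent and subgaussian. By a union bound over subsets, their $L$ largest squares sum to at most $CL\log d$. These coordinates of $f_*$ have squared norm $\lesssim\rho^2L$. Given the path, $A$ is fixed, and the other coordinates are independent, centered and $\lesssim\rho$. Hoeffding's inequality and a net give $|A^\top f_*|^2\lesssim\rho^2L$. This proves (12).

**Step 3: the feedback matrix and rule (S1).** Work on $\mathcal A_t$. Let $B$ have rows $B_1,\dots,B_{t+1}$, and define

$$\pi(z)=\kappa_d\Psi_3z^{\otimes3},\qquad m(z)=A^\top\pi(z),\qquad J(z)=\nabla m(z),\qquad\bar B=\mathbb E_{\nu_t}J.$$

We claim that, outside probability $d^Ce^{-\bar p}$,

$$\|B\|^2\lesssim d^{\delta-c},\qquad\|B-\bar B\|_F^2\lesssim\Lambda.\tag{13}$$

If $\ell\ge2/3$, then $B=0$. Lemma B.3 gives $\|\bar B\|_F^2\lesssim L^2(n+L^2)/d^3\lesssim d/L+L^2/d\lesssim\Lambda$.

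Suppose $\ell<2/3$. We use the Hanson–Wright inequality of Adamczak [2015]: a centered vector with Gaussian concentration satisfies

$$|z^\top Mz-\mathbb Ez^\top Mz|\le C\big(\sqrt q\,\|M\|_F+q\|M\|\big)$$

with probability at least $1-2e^{-q}$.

Let $M$ be a slice of $T_j^{j-1}$, an $\mathcal F_{j-1}$-measurable symmetric matrix. Split it as $M_1+M_2$, where $M_1$ retains the $\lceil\bar p\rceil$ eigenvalues of largest modulus. The nuclear norm of $M_1$ is at most $C\sqrt{\bar p}\,\|M\|_F$, and both $\Sigma_t$ and $\Sigma_{j-1}$ have bounded operator norm. For the other part, $\|M_2\|\le\|M\|_F/\sqrt{\bar p}$. Apply Hanson–Wright and (11) to the single random variable $z^\top M_2z$, once at time $j-1$ and once at time $t$. Combining the two parts gives

$$|\langle M,\Sigma_t-\Sigma_{j-1}\rangle|\le C\sqrt{\bar p}\,\|M\|_F$$

outside probability $8e^{-\bar p}$.

Let $\widetilde B$ have rows $3\kappa_dT_j^{j-1}[\Sigma_t]$. Summing over all slices and using (G2) and (4),

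$$\|B-\widetilde B\|_F^2\lesssim\bar p\,L(n+L^3)/d^3\lesssim d^{\delta-c}.$$

Let $P_j$ be the projection onto tensors whose indices are all at most $j$. For a unit vector $e$,

$$(\widetilde Be)_j=3\kappa_d\big\langle a_j,\Psi_3P_{j-1}(\Sigma_t\otimes e)\big\rangle.$$

As in the Rademacher–Menshov argument, write $P_{j-1}$ as a sum of $O(\log L)$ increments over dyadic intervals. Apply Cauchy–Schwarz to this sum, and then Bessel's inequality in $j$ for each interval. Increments of the same length are orthogonal, so

$$\|\widetilde B\|^2\lesssim d^{-3}\|\Psi_3\|^2\|\Sigma_t\|_F^2\lesssim d^{-c}.$$

Finally, $\bar B$ has rows $3\kappa_dT_j^t[\Sigma_t]$. By (G3), $\|\widetilde B-\bar B\|_F^2\lesssim L^5/d^3\le\Lambda$. This proves (13) and excludes (S1).

**Step 4: the nonlinear drift and rule (S2).** Assume (13), which is an $\mathcal F_t$-measurable condition. By Lemma B.3, Markov's inequality and concentration, a set of $\nu_t$-measure at least $1/2$ consists of points $z^\circ$ with

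$$|z^\circ|+\max_i|\langle y^i,z^\circ\rangle|\lesssim\sqrt L,\qquad|m(z^\circ)-Bz^\circ|^2\lesssim\Lambda,\qquad\|J(z^\circ)\|^2\lesssim d^{-c}.$$

By concentration and (11), outside probability $2e^{-\bar p}$ the actual vector is $z=z^\circ+\Delta$, with such a $z^\circ$ and $|\Delta|^2\le C\bar p$. Consider the remainder

$$\mathcal R=\mu_{r_t}-\pi(z^\circ)-\nabla\pi(z^\circ)\Delta.$$

On the $L$ rows with the largest $|\langle y^i,\Delta\rangle|$, we use $|\mu(\xi,r)|\le C|\xi|$. This gives $|\mathcal R_i|\lesssim\rho+|\langle y^i,\Delta\rangle|/\sqrt d$. By (G1), these rows contribute $\lesssim L\rho^2+L\bar p/d\lesssim\Lambda$ to $|\mathcal R|^2$.

On the other rows, $|\langle y^i,\Delta\rangle|\lesssim\sqrt{\bar p}\le\sqrt L$. Equation (7) and Taylor's formula for the cubic give $|\mathcal R_i|\lesssim\rho^5+d^{-3/2}\sqrt L\,\bar p$. By (4), these rows contribute

$$\lesssim\frac{nL^3}{d^4}\cdot\frac{L^2}d+\frac{nL\bar p^2}{d^3}\lesssim\Lambda.$$

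Now write

$$A^\top\mu_{r_t}-Bz=\big(m(z^\circ)-Bz^\circ\big)+\big(J(z^\circ)-B\big)\Delta+A^\top\mathcal R.$$

Its squared norm is $\lesssim\Lambda+d^{\delta-c}\bar p\lesssim\Lambda$. Together with (12) and $r_{j-1}\le\rho^2$, this yields

$$\sum_{j\le t+1}e_j^2\lesssim\Lambda+\rho^4|Bz|^2\lesssim\Lambda.$$

Since $p=d^\delta\Lambda$, rule (S2) does not apply. A union bound over $t$ completes the proof. ∎

### A.6 Proof of Theorem 2.2

Discard observations so that $n=\lceil d^\alpha\rceil$. With probability tending to one, $v=V^\top u$ satisfies $|v|^2\asymp L/d$. The fourth cumulant tensor of $X$ is $\kappa u^{\otimes4}$. Given $V$ and $\Theta$, it follows that

$$\mathbb E\widehat M=\kappa\,(v^\top\Theta v)\,\Pi uu^\top\Pi.$$

Since $\|\Theta\|_F=1$, the weight $g(X)$ is subexponential with bounded parameter. Truncate at $|g(X)|\le\log^2d$ and $|X|^2\le2d$. The matrix Bernstein inequality [Tropp, 2012] then gives $\|\widehat M-\mathbb E\widehat M\|\lesssim\sqrt{d/n}$ with probability tending to one.

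If $v^\top\Theta v$ exceeds $\sqrt{d/n}$ by a fixed power of $d$, boundedly many power iterations approximate $\pm\Pi u/|\Pi u|$ with error $o(1)$. This suffices, because $|\Pi u|\to1$.

For $\ell\le1/2$, we have $v^\top\Theta v\asymp\sqrt L/d$, so the condition is $\alpha>3-\ell$.

For $\ell>1/2$, take a net of size at most $9^k$. A median of $CL$ block means estimates all the cumulants $\kappa\langle e,v\rangle^4$ within $C\sqrt{L/n}$, with probability tending to one. This error is $o(|v|^4)$ when $\alpha>4-3\ell$. The selected $e$ then has $\langle e,v\rangle^2\ge|v|^2/2$. The remaining condition is $\alpha>3-2\ell$, which follows from $\ell<1$. ∎

## B Additional proofs and results

**Lemma B.1** *Suppose the $y_j$ are independent standard Gaussian vectors and the $a_j$ are predictable unit vectors. Then (G1)–(G4) hold at time $t\le L$ with probability at least $1-e^{-L\log d}$.*

**Proof.** Property (G1) follows from the Gaussian operator norm bound and a union bound over at most $n^L\le d^{3L}$ sets of rows.

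On the convex set $\max_i|y^i|^2\le CL\log d$, the norm $\|\Psi_k\|$ has Lipschitz constant $\lesssim L^{(k-1)/2}$ as a function of the Gaussian entries. The rows of $\Psi_k$ have covariance of bounded norm, and squared length $\lesssim L^k$ on this set. The matrix Chernoff inequality [Tropp, 2012] shows that the median of $\|\Psi_k\|^2$ is $\lesssim n+L^k$. Gaussian concentration for a Lipschitz extension gives (G2).

For (G3), condition on $y_1,\dots,y_{j-1}$. The difference $T_j^t-T_j^{j-1}$ is a sum of independent centered tensors with weights $a_{j,i}$. Its expected squared norm is $\lesssim L^3$, and its Lipschitz constant on the same convex set is $\lesssim L$. Concentration again gives the claim.

For (G4), let $|v|\le2\rho$ and $|e|=1$. Put $Z_v=Z(\langle y,v\rangle,|v|^2)$ and $\Gamma=\partial_e^2\log Z_v$, with derivatives taken in $v$. The Taylor series of $\log Z$ contains only monomials $\xi^ar^b$ with $a+2b\ge4$. Together with (6), this gives

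$$|\Gamma|\le C\big(1+\langle y,e\rangle^2+\langle y,v\rangle^2\big),\qquad|\Gamma|\le C\big(\langle y,v\rangle^2+|v|^2\big)\big(1+\langle y,e\rangle^2\big).$$

Similarly, $\mathbb E[Z_v(\partial_e\log Z_v)^2]=O(\rho^6)$. The Hermite expansion gives $\mathbb E(Z_v-1)^2=O(\rho^8)$. By the information identity,

$$\mathbb E\Gamma=-\mathbb E\big[Z_v(\partial_e\log Z_v)^2\big]-\mathbb E\big[(Z_v-1)\Gamma\big]=O(\rho^6).$$

Multiply $\Gamma$ by a Lipschitz cutoff equal to one when $|\langle y,e\rangle|\le\log d$ and $|\langle y,v\rangle|\le\rho\log d$, and vanishing beyond twice these levels. The mean changes by less than any power of $1/d$, and the truncated variable is $\lesssim\rho^2$.

Hoeffding's inequality on a net of pairs $(v,e)$ with mesh $d^{-10}$ bounds the truncated sum by $\lesssim n\rho^6+\rho^2\sqrt{nL}+1$. Under (G1), this extends from the net to all pairs. Also by (G1), the cutoff affects at most $2L$ rows, which contribute $\lesssim L$. Therefore

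$$\|\nabla^2H_t\|\lesssim\big(n\rho^6+\rho^2\sqrt{nL}+L\big)/d\lesssim d^{-c/2}.\qquad∎$$

The next lemma combines a criterion of Helffer with stochastic localization, in the manner of Chen and Eldan [2022].

**Lemma B.2** *Let each $q_i$ be the density of a variable bounded by $C_0$ plus an independent Gaussian of variance in $[\sigma^2/4,1]$. There are $\epsilon_0,C>0$, depending only on $C_0$ and $\sigma$, with the following property. If $\sup\|\nabla^2h\|\le\epsilon_0$, then $\nu\propto e^{h(w)}\prod_iq_i(w_i)$ has Poincaré constant at most $C$, and every $1$-Lipschitz function $g$ satisfies $\nu(|g-\mathbb E_\nu g|>x)\le2e^{-x^2/C}$.*

**Proof.** Each $-\log q_i$ is a strongly convex quadratic plus a Lipschitz function with bounded second derivative. Consider the tilts $\nu_{\theta,T}\propto e^{\langle\theta,w\rangle-T|w|^2/2}\nu$, for $T\ge0$. Their one-dimensional conditional laws have a uniform spectral gap $\lambda_1>0$. To see this, mollify the Lipschitz part at a large fixed scale and apply the Bakry–Émery and Holley–Stroock criteria.

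Helffer's criterion [Ledoux, 2001, Proposition 3.1] gives a spectral gap of at least $\lambda_1-\lambda_2$ when the off-diagonal part of the Hessian of the potential is at least $-\lambda_2I$. Here $\lambda_2\le2\epsilon_0$. So all the tilts have bounded Poincaré constant and bounded covariance. In particular, their means $a_T(\theta)$ are $C$-Lipschitz in $\theta$.

Let $\nu'$ have finite relative entropy with respect to $\nu$, and let $a'_T$ be the means of its tilts. Fix a constant $T_0$ such that every $\nu_{\theta,T_0}$ is $1$-strongly log-concave. Observing $Tw$ plus a Brownian motion, with $w\sim\nu$ or $w\sim\nu'$, gives diffusions $\theta_T$ and $\theta'_T$ with drifts $a_T$ and $a'_T$. Girsanov's formula and the chain rule give

$$\mathrm{KL}(\nu'\|\nu)=\tfrac12\,\mathbb E\int_0^{T_0}|a'_T-a_T|^2(\theta'_T)\,dT+\mathbb E\,\mathrm{KL}\big(\nu'_{\theta'_{T_0},T_0}\,\big\|\,\nu_{\theta'_{T_0},T_0}\big).$$

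Drive both diffusions by the same Brownian motion. Gronwall's lemma yields $\mathbb E|\theta_{T_0}-\theta'_{T_0}|^2\le C\,\mathrm{KL}(\nu'\|\nu)$.

At time $T_0$, strong log-concavity gives $W_2^2\le2\,\mathrm{KL}$ [Otto and Villani, 2000] and $W_2(\nu_{\theta,T_0},\nu_{\theta',T_0})\le|\theta-\theta'|$. Averaging shows that $W_2^2(\nu',\nu)\le C\,\mathrm{KL}(\nu'\|\nu)$. This implies Gaussian concentration by Marton's argument. ∎

**Lemma B.3** *Assume (G1) and (G2). Let $A$ have at most $L$ orthonormal columns, and let $\nu$ be symmetric with bounded Poincaré constant. Put $m(z)=\kappa_dA^\top\Psi_3z^{\otimes3}$, $J=\nabla m$ and $\bar B=\mathbb E_\nu J$. Then*

$$\|\bar B\|^2+\mathbb E_\nu\|J\|^2\lesssim\frac{L(n+L^2)}{d^3},\qquad\mathbb E_\nu|m(z)-\bar Bz|^2\lesssim\frac{L(n+L^3)}{d^3}.$$

**Proof.** Let $T=A^\top\Psi_3$, with indices $(j;a,b,c)$. The function $m(z)-\bar Bz$ and its derivative are centered. Two applications of the Poincaré inequality bound its second moment by $C\kappa_d^2\|T\|_F^2\le C\kappa_d^2L\|\Psi_3\|^2$. This is the second claim.

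Let $\Sigma$ be the covariance of $\nu$ and let $e$ be a unit vector. By (9),

$$\big(\Psi_3(\Sigma\otimes e)\big)_i=\langle y^i,e\rangle\langle\mathrm{He}_2(y^i),\Sigma\rangle-2\langle y^i,\Sigma e\rangle.$$

In the first term, the $L$ rows singled out by (G1) contribute $\lesssim L\cdot L^2$ to the squared norm. The others contribute $\lesssim\|\Psi_2\|^2\|\Sigma\|_F^2$. The second term contributes $\lesssim n+L$. This proves the bound on $\bar B$.

For the fluctuation we use the matrix inequality of Huang and Tropp [2021], applied to Hermitian dilations. Let $\|\cdot\|_{(q)}$ be the $L^{2q}(\nu)$ norm of the Schatten $2q$-norm. For a matrix-valued polynomial $\Phi$ and an integer $q\ge2$, a bounded Poincaré constant implies

$$\|\Phi-\mathbb E\Phi\|_{(q)}\le Cq\Big(\big\|(\partial_1\Phi,\dots,\partial_t\Phi)\big\|_{(q)}+\big\|(\partial_1\Phi^\top,\dots,\partial_t\Phi^\top)\big\|_{(q)}\Big).$$

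Apply this twice to $J$, with $q=\lceil\log d\rceil$. The first derivatives of $J$ are linear, hence centered. It remains to show that three matrix flattenings of $T$ have squared operator norm $\lesssim L(n+L^2)$. Put $M=A^\top\Psi_1$, and let $A_i$ be the $i$-th row of $A$.

- For $(j\,|\,abc)$, the squared norm is at most $\|\Psi_3\|^2\lesssim n+L^3$.
- For $(ja\,|\,bc)$, use (9). The Gram matrix of the vectors $A_i\otimes y^i$ is the Schur product of $AA^\top$ and $\Psi_1\Psi_1^\top$, so its norm is at most $\max_i|y^i|^2$. The first term of (9) thus contributes $\lesssim L\|\Psi_2\|^2$. Each of the other two contributes $\|M\|^2\lesssim n+L$.
- For $(jab\,|\,c)$, contract with a unit vector $e$. By (9) and symmetry,

$$\|T[e]\|_F^2\le C\|\Psi_2\|^2\sum_i|A_i|^2\langle y^i,e\rangle^2+C\|M\|_F^2.$$

The weights $|A_i|^2$ are at most one and sum to at most $L$. So (G1) bounds the last sum by $CL\log d$. Also $\|M\|_F^2\lesssim L(n+L)$. ∎

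## References

R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20, 2015.

A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, 22, 2021.

G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research*, 7:247–282, 2006. Theorem numbers refer to WIAS Preprint 1092.

M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

J.-F. Cardoso. Source separation using higher order moments. *ICASSP*, 1989.

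M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *The Annals of Statistics*, 52, 2024.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.

D. Huang and J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*, 27, 2021.

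A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 10(3):626–634, 1999.

M. Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. *Séminaire de Probabilités XXXV*, 2001.

*Optimal observation time and query complexity for spherical tensor PCA.* Preprint, arXiv:2612.43030.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: the case of Independent Component Analysis in high dimensions. arXiv:2503.23896, 2025.

M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

Y. S. Tan and R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. *COLT*, 2018.

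J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
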